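# A Sharp Cube-root Bound on the Transition Rates of Algebraic Degree Phase-type Representations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a continuous-time phase-type distribution whose order equals its algebraic degree $n$, and let $\rho$ be the largest modulus of a pole of its Laplace-Stieltjes transform. The optimization approach of Liu, Yao and Zhang searches for a minimal representation among matrices whose rates obey a trace bound, which can be as large as $n\rho$. We prove that every minimal representation has rates at most $(3n)^{1/3}\rho$, and that this is sharp up to a constant factor. For every sufficiently large $n$, we construct such a distribution with distinct real poles in $(-2,-1)$ whose representations, of any order, all contain a rate of at least $c_0n^{1/3}$, where $c_0>0$ is absolute. In discrete time, we deduce that the smallest spectral diameter of an $n\times n$ stochastic matrix with a zero diagonal entry has order $n^{-1/3}$.

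## 1 Introduction

A phase-type (PH) distribution is the law of the time a finite Markov chain takes to be absorbed; see Neuts [9] and O'Cinneide [10]. Many chains represent the same distribution. The least number of transient states among them is the *order*, and the number of poles of the Laplace-Stieltjes transform (LST), counted with multiplicity, is the *algebraic degree*. The order is at least the algebraic degree. Commault and Chemla [3] give cases of equality, and Z. Liu [7] shows that deciding equality for general positive realizations is complete for the existential theory of the reals.

Liu, Yao and Zhang [6] turn the search for a representation of order equal to the algebraic degree $n$ into a non-convex optimization problem. They confine all rates to an interval $[0,\xi]$, where $-\xi$ is the sum of the poles. This box supplies the compactness in their convergence proof. It also separates their continuous-time problem from their discrete-time problem, in which $\xi$ becomes $1$. If all poles lie in $(-2,-1)$, then $\xi>n$. We ask how far the box can be shrunk.

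The underlying matrix question is how large a diagonal entry of a generator can be relative to its spectrum. Kingman studied it in connection with the Markov group conjecture and obtained a bound of order $\sqrt n$; see the account in [12, Remark 11.5]. Drnovšek [5, Theorem 2.6] proves that a nonnegative $n\times n$ matrix, $n\ge3$, with spectral radius one and a zero diagonal entry has spectral diameter greater than $2/(2+\sqrt{2n})$. The closest work is the recent preprint [12]. It constructs stochastic matrices with a zero diagonal entry whose spectra concentrate at $1$, so no dimension-free bound exists. To our knowledge, neither an upper bound of smaller order than $\sqrt n$ nor a polynomial lower bound was known.

This paper shows that the true order is $n^{1/3}$. The upper bound comes from an inequality between the traces of the third and fourth powers, with equality for three-state cycles. For the lower bound, we choose a polynomial whose small zeros correspond to eigenvalues of single states and three-state circulants. We join these states by a feedback loop that cancels all their fast modes exactly. The feedback has negative weights, but passing it through a long chain of exponential stages makes them small enough to be absorbed.

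Several tools are classical: Cauchy integrals defining entire functions that grow in one sector only [11], Cumani's identity for exponential stages [4], and Brauer's rank-one perturbation [2]. Absorbing small signed terms into a slower positive mode is a familiar idea in positive realization [1].

Section 2 states the problem. Section 3 proves the two bounds, Section 4 treats discrete time, and Section 5 concludes. Three technical proofs are in the Appendix.

Vectors are rows unless stated otherwise, $\mathbf 1$ is the vector of ones, $e_j$ is a unit vector, and $\imath$ is the imaginary unit. A *subgenerator* is a real square matrix $A$ with nonnegative off-diagonal entries and $A\mathbf 1^\top\le \mathbf 0$. We write $d(A)=\max_i|a_{ii}|$, and $\rho(A)$ is the spectral radius.

## 2 Rate Bound Problem: Continuous-time Case

A PH representation is a pair $(\alpha,A)$ of a probability vector and a nonsingular subgenerator. Its density and LST are
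$$\varphi(t)=-\alpha e^{At}A\mathbf 1^\top,\qquad \mathcal L(s)=-\alpha(sI-A)^{-1}A\mathbf 1^\top .$$
Let $\mathcal L$ have algebraic degree $n$, and let $\rho(\mathcal L)$ be the largest modulus of a pole. In an $n$-order representation the eigenvalues of $A$ are exactly the poles, so $\rho(A)=\rho(\mathcal L)$.

Theorem 1 of [6] describes the $n$-order representations by a system that includes
$$-\xi\le a_{ii}\le0,\qquad 0\le a_{ij}\le\xi\quad(i\ne j).\tag{1}$$
For a subgenerator, (1) just says $d(A)\le\xi$. Our problem is therefore the following:

*Find the order of growth of the least $K_n$ such that, whenever $\mathcal L$ of algebraic degree $n$ has an $n$-order representation, it has one with $d(A)\le K_n\,\rho(\mathcal L)$.*

The choice of $\xi$ in [6] gives $K_n\le n$. The inequality $\sum_i a_{ii}^2\le\operatorname{tr}A^2$ gives $K_n\le\sqrt n$.

## 3 The Cube-root Law

### 3.1 A Trace Inequality and the Upper Bound

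**Theorem 1.** *Every $n\times n$ subgenerator $A$ satisfies*
$$3\sum_i a_{ii}^4\le-8\,d(A)\operatorname{tr}A^3-\operatorname{tr}A^4,\tag{2}$$
*and hence $d(A)\le(3n)^{1/3}\rho(A)$. In particular, replacing $\xi$ in (1) by $\min\{\xi,(3n)^{1/3}\rho(\mathcal L)\}$ excludes no $n$-order representation.*

*Proof.* We may assume $d(A)=1$. Write $-A=D-R$, where $D=\operatorname{diag}(d_i)$, $R=DP$, and $P$ is substochastic with zero diagonal. A chain with transition matrix $P$ cannot occupy the same state at times 3 and 4, so $(P^3)_{ii}+(P^4)_{ii}\le1$.

For a symmetric function $\phi(a,b,c)$, put $\langle\phi\rangle=\sum_{i,j,k}p_{ij}p_{jk}p_{ki}\,\phi(d_i,d_j,d_k)$. The numbers
$$S_1=\sum_i d_i^3\big(1-(P^3)_{ii}\big),\qquad S_2=\operatorname{tr}DR^2,\qquad S_3=\tfrac13\langle a^3+b^3+c^3-3abc\rangle$$
are nonnegative. Since $R$ has zero diagonal,
$$-\operatorname{tr}A^3=S_1+3S_2+S_3,$$
$$\operatorname{tr}A^4+3\operatorname{tr}D^4=4(\operatorname{tr}D^4-\operatorname{tr}DR^3)+(4\operatorname{tr}D^2R^2+2\operatorname{tr}DRDR)+\operatorname{tr}R^4.\tag{3}$$
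The second bracket is at most $6S_2$. The arithmetic-geometric mean inequality gives $\operatorname{tr}R^4\le\sum_i d_i^4(P^4)_{ii}\le S_1$. For $a,b,c\in[0,1]$, with cyclic sums,
$$\begin{aligned}a^4+b^4+c^4-abc(a+b+c)&=\tfrac12\sum(a-b)^2\big((a+b)^2+c^2\big)\\&\le(a+b+c)\sum(a-b)^2=2(a^3+b^3+c^3-3abc).\end{aligned}$$
Therefore
$$\operatorname{tr}D^4-\operatorname{tr}DR^3=\sum_i d_i^4\big(1-(P^3)_{ii}\big)+\tfrac13\langle a^4+b^4+c^4-abc(a+b+c)\rangle\le S_1+2S_3 .$$
So (3) is at most $5S_1+6S_2+8S_3\le-8\operatorname{tr}A^3$, which proves (2).

With $d=d(A)$ and $\rho=\rho(A)$, (2) gives $3d^4\le8dn\rho^3+n\rho^4$. Thus either $d\le\rho$ or $d^3\le3n\rho^3$. ∎

**Example 1.** Let $\Pi$ be a cyclic permutation matrix of order 3. Equality holds in (2) for $A=\Pi-I$, whose nonzero eigenvalues are $-\sqrt3e^{\pm\imath\pi/6}$. The circulant generators
$$t_1(\Pi-I)+t_2(\Pi^2-I),\qquad t_1,t_2\ge0,\tag{4}$$
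realize every spectrum $\{0,\sigma,\bar\sigma\}$ with $|\arg(-\sigma)|\le\pi/6$. This is the width of a sector in which $e^{u^3}$ grows, which is why the construction below attains the exponent $1/3$. □

### 3.2 A Polynomial and an Expansion of Its Reciprocal

Let $M$ be a sufficiently large even integer, and let $\Lambda$ be an integer sufficiently large in terms of $M$. The letters $c,C$ denote positive constants, independent of $M$ and $\Lambda$, that may change from line to line. Put
$$J=\{M,\dots,\Lambda-1\},\qquad \Sigma_a=\{u:\operatorname{Re}u-\sqrt3\,|\operatorname{Im}u|>a\},\qquad \Delta_l=\{u:|u-l-\tfrac12|\le\tfrac14\},$$
$$h(u)=e^{u^3-Mu^2}\cos\pi u .$$
For $u\in\overline{\Sigma}_1$ we have
$$|h(u)|\le\begin{cases}e^{|u|^3}&\text{always},\\ e^{-M|u|^2/4}&\text{if }u\notin\Sigma_3,\\ e^{-M|u|/4}&\text{if }|u|\le M-1.\end{cases}\tag{5}$$
Indeed, $|u|\ge1$, $\operatorname{Re}u^2\ge|u|^2/2$ and $|\cos\pi u|\le e^{\pi|u|}$. In the second case, $u=x+\imath y$ satisfies $\operatorname{Re}u^3=x(x-\sqrt3|y|)(x+\sqrt3|y|)\le6|u|^2$. In the third, $\operatorname{Re}u^3\le|u|\operatorname{Re}u^2$ and $|u|(M-|u|)\ge M-1$.

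The next proposition provides a polynomial that is close to $1+h$ inside the sector and close to $1$ outside it. Its proof is in Appendix A.

**Proposition 1.** *There are a real polynomial $f$ of degree $N\le100\Lambda^3$, with $|f(0)-1|\le\frac1{10}$, and a function $g$ with the following properties.*

*(i) The function $g$ is holomorphic near the closure of $\Omega=\Sigma_2\cup\{|u|>\Lambda/2\}\cup\{\infty\}$. It is real at real points, and $|g-1|\le\frac1{10}$ on $\overline\Omega$.*

*(ii) We have $|f-g-h|\le e^{-\Lambda^2}$ on $\overline\Sigma_2\cap\{|u|\le\Lambda\}$, and $|f-g|\le e^{-\Lambda^2}$ on $\{\Lambda/2\le|u|\le\Lambda\}\setminus\Sigma_2$.*

*(iii) For $1\le t\le\Lambda$, $f$ has at most $Ct^3$ zeros in $|u|\le t$. Each disc $\Delta_l$, $l\in J$, contains exactly one zero $u_l$, which is real, simple and within $\frac1{16}$ of the center. Every other zero $w$ with $|w|\le\Lambda$ is nonreal and satisfies $w\in\Sigma_3$, $|w|>M-1$ and $|f'(w)|\ge1$.*

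*(iv) There are radii $r_M\le\dots\le r_\Lambda$ with $2j/3\le r_j\le2j/3+1$ such that the circle $|u|=r_j$ meets no disc $\Delta_l$ and $|f|\ge j^{-4}$ on it.*

From now on $u=-1/s$. For $l\in J$, put $v_l=u_l-l^{-2}$ and $\kappa_l=1/v_l$. The decreasing numbers $\kappa_l$ will be the rates of the chain. Define $W_{M-1}=1$ and
$$W_j(s)=\prod_{l=M}^j\Big(1+\frac s{\kappa_l}\Big)=\prod_{l=M}^j\Big(1-\frac{v_l}u\Big),\qquad S(s)=\prod_{l\in J}\frac{s+1/u_l}{s+\kappa_l}=\prod_{l\in J}\frac{v_l}{u_l}\cdot\frac{u-u_l}{u-v_l}.$$
Outside $\Delta_l$, the $l$th factor of $S$ is $1+O(l^{-2})$. Hence $|S|\le2$ outside these discs. Since $\kappa_l-1/u_l=l^{-2}/(u_lv_l)$, computing residues also gives
$$S(s)=1-\sum_{l\in J}\frac{m_l}{s+\kappa_l},\qquad cl^{-4}\le m_l\le Cl^{-4}.\tag{6}$$

We divide the zeros of $f$ other than the $u_l$ into two classes.

- Those of modulus less than $r_\Lambda$ form simple conjugate pairs $w_k,\bar w_k$, $k=1,2,\dots$, listed by nondecreasing modulus. Put $\sigma_k=-1/w_k$, and let $i(k)\in J$ be the index with $r_{i(k)}<|w_k|<r_{i(k)+1}$.
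- The remaining zeros $w$ define the real polynomial $q(s)=\prod(s+1/w)$. Its zeros lie in $|s|<1/r_\Lambda\le3/(2\Lambda)$.

Now set
$$\Phi(s)=\frac{f(0)S(s)}{f(-1/s)}=\frac{s^N}{q(s)\prod_{l\in J}(s+\kappa_l)\prod_k(s-\sigma_k)(s-\bar\sigma_k)}.\tag{7}$$
Closing a feedback loop with transfer function $1-\Phi$ moves all the poles in (7) to zero. The following expansion shows that this loop is positive up to very small terms.

**Proposition 2.** *We have*
$$1-\Phi=\sum_{l\in J}\frac{\mu_l}{s+\kappa_l}+\sum_{j\in J}\frac{a_j}{W_j}+\sum_k\frac1{W_{i(k)}}\Big(\frac{b_k}{s-\sigma_k}+\frac{\bar b_k}{s-\bar\sigma_k}\Big)+\frac T{W_{\Lambda-1}},\tag{8}$$
*where the $a_j$ are real, $T$ is a real strictly proper rational function with denominator $q$, and*
$$cl^{-4}\le\mu_l\le Cl^{-4},\qquad|a_j|\le e^{-cj},\qquad0<|b_k|\le e^{-c|w_k|},\qquad\max_{|s|=2/\Lambda}|T(s)|\le e^{-c\Lambda}.$$

*Proof.* Put $\mu_l=m_lf(0)/g(v_l)$ and $F=1-\Phi-\sum_l\mu_l/(s+\kappa_l)$. The bounds on $\mu_l$ follow from (6). Let
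$$b_k=W_{i(k)}(\sigma_k)\operatorname{Res}_{\sigma_k}F=-W_{i(k)}(\sigma_k)\frac{f(0)S(\sigma_k)}{w_k^2f'(w_k)}\ne0.\tag{9}$$
Subtract the sum over $k$ in (8) from $F$ and multiply by $W_{\Lambda-1}$. The result is a polynomial of degree less than $|J|$, plus a strictly proper fraction $T$ with denominator $q$. Expanding the polynomial in the basis $W_{\Lambda-1}/W_j$, $j\in J$, gives (8).

We next estimate $W_j$. Let $u\in\overline\Sigma_0$, $|u|\ge r_j$ and $l\le j$. Then $t=v_l/|u|\le8/5$, so
$$|1-v_l/u|^2\le1-\sqrt3\,t+t^2\le1 .$$
The middle expression is at most $4/5$ when $t\ge1$. If $M-1\le|u|\le2j/3+2$, then at least $j/4$ indices $l\in J$ with $l<j$ have $t\ge1$. Thus, for $u\in\overline\Sigma_0$ with $|u|\ge r_j$,
$$|W_{j-1}|\le1,\qquad\text{and}\qquad|W_{j-1}|\le e^{-cj}\ \text{ if }M-1\le|u|\le2j/3+2.\tag{10}$$
The same bounds hold for $W_j$ when $j\in J$. Taking $j=i(k)$ and $u=w_k$, and using (9), proves the bound on $b_k$.

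For $M\le j\le\Lambda$, let $\Gamma_j$ be the positively oriented boundary, in the $s$-plane, of the image of
$$(\Sigma_2\cap\{|u|>r_j\})\cup\{|u|>r_\Lambda\}\cup\{\infty\}.$$
It has length at most $C/j$. It encloses the zeros of $q$ and every $-\kappa_l$ with $l\ge j$. It encloses $\sigma_k,\bar\sigma_k$ exactly when $i(k)\ge j$.

For $j\in J$, multiply the expansion of $F$ by $W_{j-1}$. Apart from the $a_j$ term, each term is either holomorphic inside $\Gamma_j$, or holomorphic outside it and $O(s^{-2})$ at infinity. Also, $FW_{\Lambda-1}-T$ is holomorphic inside the circle $\Gamma_\Lambda$. Hence
$$\kappa_ja_j=\frac1{2\pi\imath}\oint_{\Gamma_j}FW_{j-1}\,ds,\qquad T(s)=\frac1{2\pi\imath}\oint_{\Gamma_\Lambda}\frac{F(t)W_{\Lambda-1}(t)}{s-t}\,dt\quad(|s|=2/\Lambda).\tag{11}$$

Let $H=f(0)S\,(1/g-1/f)$, with $f$ and $g$ evaluated at $u$. By the choice of $\mu_l$, the function $F-H=1-f(0)S/g-\sum_l\mu_l/(s+\kappa_l)$ is holomorphic on the image of $\overline\Omega$. So we may replace $F$ by $H$ in (11). The points of $\Gamma_j$ fall into three cases.

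1. On the arc $|u|=r_j$ in $\overline\Sigma_2$, when $r_j\ge M-1$, we have $|H|\le Cj^4$ and $|W_{j-1}|\le e^{-cj}$.
2. On that arc when $r_j<M-1$, and on the two segments of $\partial\Sigma_2$, (5) and Proposition 1(ii) give $|H|\le C(e^{-M|u|/4}+e^{-\Lambda^2})$. Here $|W_{j-1}|\le1$.
3. On the part of $|u|=r_\Lambda$ outside $\Sigma_2$, we have $|H|\le Ce^{-\Lambda^2}$ and $|W_{j-1}|\le3^\Lambda$.

Thus $|HW_{j-1}|\le e^{-cj}$ on $\Gamma_j$, and (11) gives the bounds on $a_j$ and $T$. ∎

### 3.3 Construction of the Distribution

We now realize the terms of (8) by matrices. Let $B$ be the lower triangular subgenerator indexed by $J$ with
$$B_{jj}=-\kappa_j,\qquad B_{jl}=\kappa_jj^{-3}\quad(M\le l\le j-2),\qquad B_{j,j-1}=\kappa_j\big(1-(j-1-M)j^{-3}\big)\quad(j>M).$$
This chain usually steps down by one, occasionally takes a shortcut, and is absorbed only from state $M$. Let $V(s)=(sI-B)^{-1}\kappa_Me_M^\top$ be the column of its absorption-time transforms. The next two lemmas are proved in Appendices B and C.

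**Lemma 1.** *(i) For $j\in J$, there is a real vector $x^{(j)}$, supported on $\{M,\dots,j\}$, with $\|x^{(j)}\|_1\le2$ and $x^{(j)}V=1/W_j$.*

*(ii) For $l\in J$, there is a nonnegative vector $\pi^{(l)}$, supported on $\{M,\dots,l\}$, with sum $v_l$ and $\pi^{(l)}V=1/(s+\kappa_l)$. Moreover, $\pi^{(l)}_j\ge1$ whenever $l\ge2j^2$.*

**Lemma 2.** *We can write $T(s)=\beta(sI-Y)^{-1}\gamma^\top$, where $\beta,\gamma$ are real vectors with entries of modulus at most $e^{-c\Lambda}$, and $Y$ is a nonnegative matrix of order $2\deg q$ with row sums at most $C/\Lambda$. The characteristic polynomial of $Y$ is $q\tilde q$, where $\tilde q$ has only real zeros.*

Put $p=\sum_l\mu_l\pi^{(l)}+\sum_ja_jx^{(j)}$. Then $pV$ equals the first two sums of (8). Proposition 2 and Lemma 1 give
$$p_j\ge-Ce^{-cj}\ \text{ for all }j,\qquad p_j\ge cj^{-8}\ \text{ if }2j^2<\Lambda,\qquad\sum_jj|p_j|\le\tfrac12.\tag{12}$$
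The second bound comes from the term $l=2j^2$. The last sum is at most $\sum_{l\ge M}(Cl^{-2}+2le^{-cl})$.

**Proposition 3.** *There is an absolute constant $c_1>0$ such that, for every sufficiently large $n$, some $n\times n$ subgenerator $A$ has positive off-diagonal entries, equal row sums, all eigenvalues in the real interval $(-2,-1)$, and $a_{11}\le-c_1n^{1/3}$.*

*Proof.* Fix $M$ and take $\Lambda=\lfloor((n-1)/200)^{1/3}\rfloor$.

**Step-a: the states.** Put $j(k)=\lceil|w_k|\rceil^4+k$. These integers are distinct. Since $k\le C|w_k|^3$ and $i(k)\le\frac32|w_k|$,
$$i(k)<j(k),\qquad|w_k|^4\le j(k)\le2|w_k|^4 .$$
Call $k$ *hosted* if $j(k)\le\Lambda^{1/3}$. The eigenvalues $\sigma_k,\bar\sigma_k$ of a hosted pair will be produced by fast motion inside the slow stage $j(k)$.

For each $j\in J$, take a group $E_j$ of three states if $j=j(k)$ for a hosted $k$, and of one state otherwise. The group $E_M$ is a single state, which we number $1$. Let $G_k=E_{j(k)}$ if $k$ is hosted, and let $G_k$ consist of three new states otherwise. Finally, add the states of $Y$. All vectors are extended by zero to this state space. For a vector $x$ indexed by $J$, let $\hat x$ spread $x_j$ evenly over $E_j$.

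Let $\chi_k=(1,\omega,\omega^2)$ on $G_k$, where $\omega=e^{2\pi\imath/3}$. We have $-\sigma_k=\bar w_k/|w_k|^2\in\Sigma_{3/|w_k|^2}$, and $\kappa_{j(k)}\le|w_k|^{-4}$ for hosted $k$. By (4), there is a circulant generator $Z_k$ on $G_k$ whose eigenvalue on $\chi_k^\top$ is $\sigma_k+\kappa_{j(k)}$ if $k$ is hosted, and $\sigma_k$ otherwise.

Define $X_0$ as follows. Each state in $E_j$ has diagonal entry $-\kappa_j$, and has entry $B_{jl}/|E_l|$ towards each state in $E_l$, $l<j$. Add $Z_k$ on each $G_k$, and place $Y$ on its own states. Then $X_0$ has nonnegative off-diagonal entries. Since $\chi_k$ has sum zero, $X_0\chi_k^\top=\sigma_k\chi_k^\top$. Put
$$X_1=X_0+\sum_k|b_k|^{1/2}(\operatorname{Re}\chi_k)^\top\hat x^{(i(k))}+\gamma^\top\hat x^{(\Lambda-1)},$$
$$\psi_k=\tfrac43|b_k|^{-1/2}\operatorname{Re}(b_k\bar\chi_k),\qquad\zeta=\hat p+\sum_k\psi_k+\beta,\qquad X=X_1+\kappa_Me_1^\top\zeta .$$

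**Step-b: the spectrum.** Order the blocks as $E_M,E_{M+1},\dots$, then the unhosted $G_k$, then $Y$. Since $i(k)<j(k)$, the matrix $X_1$ is block lower triangular. If $\nu$ is the number of unhosted $k$, its diagonal blocks and (7) give
$$\det(sI-X_1)=s^{N+\nu}\,\tilde q(s)/\Phi(s).$$

Let $\widetilde V$ be the column equal to $V_j$ on each $E_j$ and to zero elsewhere. Set
$$U=\widetilde V+\sum_k\frac{|b_k|^{1/2}}{2W_{i(k)}}\Big(\frac{\chi_k^\top}{s-\sigma_k}+\frac{\bar\chi_k^\top}{s-\bar\sigma_k}\Big)+\frac{(sI-Y)^{-1}\gamma^\top}{W_{\Lambda-1}} .$$
We have $(sI-X_0)\widetilde V=\kappa_Me_1^\top$, and $\hat xU=xV$ for every $x$. Lemma 1(i) therefore gives $(sI-X_1)U=\kappa_Me_1^\top$.

Further, $\psi_k\widetilde V=0$ and $\psi_k\chi_k^\top=2b_k|b_k|^{-1/2}$. Hence $\zeta U$ is exactly the right side of (8). The rank-one determinant formula yields
$$\det(sI-X)=\det(sI-X_1)\,(1-\zeta U)=s^{N+\nu}\tilde q(s).$$
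So the eigenvalues of $X$ are real and have modulus at most $C/\Lambda$. The order of $X$ is $N+\nu+\deg q\le2N\le n-1$. Meanwhile, (12) gives
$$X_{11}=-\kappa_M(1-p_M)\le-1/(4M).\tag{13}$$

**Step-c: the signs.** Suppose that $k$ is hosted and $j=j(k)$. Then $|b_k|^{1/2}\le e^{-cj^{1/4}}$. Every entry of $X$ from $E_j$ to $E_l$, $l<j$, is at least
$$(\kappa_jj^{-3}-2|b_k|^{1/2})/|E_l|>0 .$$
By (12), every entry from state $1$ to $E_j$ is at least $\kappa_M(cj^{-8}-2|b_k|^{1/2})>0$.

The only other sources of negative off-diagonal entries are $\beta$, $\gamma$, the unhosted $k$, and the $p_j$ with $j>\Lambda^{1/3}$. An unhosted $k$ has $2|w_k|^4>\Lambda^{1/3}$, so each such negative contribution has size at most $Ce^{-c\Lambda^{1/12}}$. Thus all off-diagonal entries of $X$ are at least $-\Lambda^{-6}$.

Let $y$ equal $j$ on $E_j$ and $1$ elsewhere. We bound the entries of $Xy^\top$.

- On $E_j$ with $j>M$, the matrix $X_0$ contributes at most $-\kappa_j$. A hosted pair adds at most $2j|b_k|^{1/2}\le\kappa_j$.
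- At state $1$, the entry is $\kappa_M(-M+\sum_jjp_j+\beta\mathbf 1^\top)<0$.
- At every other state, the entry is at most $C/\Lambda$.

Hence $Xy^\top\le b\,y^\top$ with $b=C/\Lambda$.

**Step-d: removing the remaining negative entries.** Let $\widetilde X=\operatorname{diag}(y)^{-1}X\operatorname{diag}(y)$, padded with zero rows and columns to order $n-1$. Its row sums are at most $b$, and its off-diagonal entries are at least $-\Lambda^{-5}$. Put
$$X'=\begin{bmatrix}\widetilde X&(bI-\widetilde X)\mathbf 1^\top\\ \mathbf 0&b\end{bmatrix}+2\Lambda^{-5}\,\mathbf 1^\top\mathbf 1 .$$
The off-diagonal entries of $X'$ are positive, and all its row sums equal $b'=b+2n\Lambda^{-5}\le C/\Lambda$.

The rank-one term does not change the map induced on the quotient by the eigenvector $\mathbf 1^\top$. So, as in [2], the eigenvalues of $X'$ are $b'$ and those of $\widetilde X$. They lie in $(-K/\Lambda,K/\Lambda)$ for an absolute constant $K$. By (13), the matrix $A=\frac{\Lambda}{2K}X'-\frac32I$ has all the stated properties. ∎

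It remains to make the large rate a feature of the distribution, so that no other representation can avoid it.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large $n$, some PH distribution has the following properties:*

*(i) its order and algebraic degree are both $n$, and its poles are $n$ distinct real numbers in $(-2,-1)$;*

*(ii) its density satisfies $-\varphi'(0)\ge c_0n^{1/3}\varphi(0)>0$;*

*(iii) every PH representation $(\alpha',A')$ of it, of any order, has $d(A')\ge c_0n^{1/3}$.*

*Consequently, $\frac12c_0n^{1/3}\le K_n\le(3n)^{1/3}$ for all sufficiently large $n$.*

*Proof.* Take $A$ from Proposition 3. Perturb the diagonal of a real triangular form of $A$ so that the eigenvalues become distinct. For a small perturbation they stay in $(-2,-1)$, the off-diagonal entries stay positive, the row sums stay negative, and $a_{11}\le-\frac12c_1n^{1/3}$.

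Choose strictly positive vectors $\alpha_0,\eta$ so close to $e_1$ that
$$-\alpha_0A\eta^\top\ge\tfrac14c_1n^{1/3}\,\alpha_0\eta^\top .$$
By avoiding finitely many hyperplanes, we also ensure that all $n$ residues of $\alpha_0(sI-A)^{-1}\eta^\top$ are nonzero.

The vector $x^\top=(-A)^{-1}\eta^\top$ is strictly positive. With $D=\operatorname{diag}(x)$, the pair $(\alpha_0D/(\alpha_0x^\top),\,D^{-1}AD)$ is a PH representation with density $\varphi(t)=\alpha_0e^{At}\eta^\top/(\alpha_0x^\top)$. This proves (i) and (ii) with $c_0=c_1/4$.

For any representation $(\alpha',A')$, the matrix $A'+d(A')I$ is nonnegative. Therefore
$$\varphi'(0)+d(A')\varphi(0)=\alpha'\big(A'+d(A')I\big)(-A'\mathbf 1^\top)\ge0,$$
and (iii) follows. The upper bound on $K_n$ is Theorem 1. ∎

For these distributions, replacing $\xi$ in (1) by any number below $c_0n^{1/3}$ makes the system of [6] infeasible, although an $n$-order representation exists.

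## 4 Discrete-time PH Representations

For $\lambda>0$, put $\mathcal G_\lambda(z)=\mathcal L(\lambda(1-z)/z)$. This is the correspondence between continuous and discrete time used by Maier [8] and, with $\lambda=1$, in [6, Theorem 3]. The bounds above determine, up to a constant factor, how large $\lambda$ must be in the worst case.

**Theorem 3.** *Let $\mathcal L$ have order and algebraic degree $n$. If $\lambda\ge(3n)^{1/3}\rho(\mathcal L)$, then $\mathcal G_\lambda$ has an $n$-order discrete-time PH representation. For the distributions of Theorem 2 and $\lambda<c_0n^{1/3}$, the function $\mathcal G_\lambda$ is not a probability generating function.*

*Proof.* Let $(\alpha,A)$ be an $n$-order representation. In the first case, Theorem 1 shows that $\widetilde A=I+A/\lambda$ is substochastic, and substitution gives $\mathcal G_\lambda(z)=z\alpha(I-z\widetilde A)^{-1}(I-\widetilde A)\mathbf 1^\top$. In the second case, the coefficient of $z^2$ in $\mathcal G_\lambda$ is $\lambda^{-2}(\lambda\varphi(0)+\varphi'(0))<0$. ∎

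We also obtain the sharp order in the problem of Drnovšek [5].

**Theorem 4.** *If a nonnegative $n\times n$ matrix has spectral radius one and a zero diagonal entry, then its spectrum has diameter at least $(3n)^{-1/3}$. For every sufficiently large $n$, some $n\times n$ stochastic matrix with a zero diagonal entry has a real spectrum of diameter at most $C_0n^{-1/3}$, where $C_0$ is absolute.*

*Proof.* Let $P$ be such a nonnegative matrix, with spectral diameter $\delta$. For $\varepsilon>0$, the vector $x^\top=((1+\varepsilon)I-P)^{-1}\mathbf 1^\top$ is strictly positive. Conjugating $P-(1+\varepsilon)I$ by $\operatorname{diag}(x)$ gives a subgenerator with a diagonal entry $-(1+\varepsilon)$. Since $1$ is an eigenvalue of $P$, this subgenerator has spectral radius at most $\delta+\varepsilon$. Apply Theorem 1 and let $\varepsilon\to0$.

For the second claim, take $A$ from Proposition 3. Its common row sum $r$ is an eigenvalue, so $r\in(-2,-1)$. The matrix $(A+d(A)I)/(d(A)+r)$ is stochastic, has a zero diagonal entry, and has a real spectrum of diameter less than $1/(d(A)-2)$. ∎

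## 5 Concluding Remarks

Measured against the largest pole, the rate bound in the search for algebraic degree representations can be reduced from order $n$ to order $n^{1/3}$, and no further. Restricting to simple real poles does not change this order, and neither does allowing extra phases.

The lower bound is asymptotic, and its constant has not been optimized. We do not know whether $K_n/n^{1/3}$ converges.

## Appendix A: Proof of Proposition 1

For $a=1,3$, let
$$I_a(u)=\frac1{2\pi\imath}\int_{\partial\Sigma_a}\frac{h(t)}{t-u}\,dt,$$
with $\Sigma_a$ on the left of the contour. By (5) and Cauchy's formula, $I_1-I_3=h$ in $\Sigma_1\setminus\overline\Sigma_3$. Hence
$$f_\infty=1+h-I_1\ \text{ in }\Sigma_1,\qquad f_\infty=1-I_3\ \text{ outside }\overline\Sigma_3$$
defines an entire function, which is real on the real axis.

Both contours are at distance at least $1/2$ from $\partial\Sigma_2$. So (5) gives $|I_1|,|I_1'|\le\frac1{20}$ on $\overline\Sigma_2$, and $|I_3|\le\frac1{20}$ off $\Sigma_2$. In particular, $|f_\infty(u)|\le2+e^{|u|^3}$ everywhere.

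Let $f$ be the Taylor polynomial of $f_\infty$ at zero through degree $100\Lambda^3$. Cauchy's estimates on $|u|=4\Lambda$ give
$$|f-f_\infty|\le3e^{64\Lambda^3}2^{-100\Lambda^3}\le e^{-\Lambda^3}\qquad(|u|\le2\Lambda).$$
The bound $e^{-\Lambda^3}$ then also holds for $f'-f_\infty'$ on $|u|\le\Lambda$. Thus, for $|u|\le\Lambda$,
$$|f-1|\le\tfrac1{10}\ \text{ off }\Sigma_2,\qquad|f-1-h|\le\tfrac1{10}\ \text{ and }\ |f'-h'|\le\tfrac1{10}\ \text{ on }\overline\Sigma_2.\tag{14}$$

*Parts (i) and (ii).* Let $1-g$ be the part of $I_1$ coming from $|t|\le\Lambda/3$. This part of the contour is at distance at least $1/2$ from $\Omega$, so (i) follows from (5).

On $\overline\Sigma_2$, the difference $f_\infty-g-h$ is the omitted tail, up to sign. Its modulus is at most $Ce^{-M\Lambda^2/36}$. For $u\notin\Sigma_2$ with $|u|\ge\Lambda/2$, apply Cauchy's theorem on $(\Sigma_1\setminus\overline\Sigma_3)\cap\{|t|<\Lambda/3\}$. It expresses $f_\infty-g$ through the tail of $I_3$ and integrals over two arcs of $|t|=\Lambda/3$ in $\overline\Sigma_1\setminus\Sigma_3$. These obey the same bound, which proves (ii).

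*Part (iii).* We first show that
$$|u|\le\Lambda,\ \ |f(u)|\le\tfrac12\quad\Longrightarrow\quad u\in\Sigma_3,\ \ |u|>M-1,\ \ |f'(u)|\ge1.\tag{15}$$
By (14), such a point lies in $\Sigma_2$ and has $|1+h(u)|\le\frac35$. Hence $\frac25\le|h(u)|\le2$, and (5) gives the first two conclusions.

If $u$ lies in no disc $\Delta_l$, $l\in\mathbb Z$, then $|\tan\pi u|\le C$, and
$$|h'(u)|=|h(u)|\,|3u^2-2Mu-\pi\tan\pi u|\ge\tfrac25\big(|u|(|u|-2)-C\big)\ge2 .$$
Otherwise $u\in\Delta_l$ for some $l\ge M-1$. Throughout such a disc, $|u-M|\ge\frac14$, the number $u-M$ makes an angle at most $\pi/6$ with the real axis, and $\arg u^2=O(1/M)$. Therefore
$$\operatorname{Re}(u^3-Mu^2)\le-|u|^2/8\ \text{ on }\Delta_{M-1},\qquad\operatorname{Re}(u^3-Mu^2)\ge|u|^2/8\ \text{ on }\Delta_l,\ l\ge M.\tag{16}$$
The first inequality rules out $l=M-1$. For $l\ge M$ we have $|\sin\pi u|\ge\frac12$, so $|h'(u)|\ge e^{|u|^2/8}-10|u|^2\ge2$. With (14), this proves (15).

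By (14) and (16), Rouché's theorem compares $f$ with $h$ on the circles of radii $\frac14$ and $\frac1{16}$ about $l+\frac12$, $l\in J$. It gives the unique simple zero $u_l$, which is real by symmetry.

Any further real zero with $|u|\le\Lambda$ would be within $\frac14$ of an integer $j\ge M-1$. There, $|h|<\frac25$ if $j=M-1$, and $|h|>2$ if $j>M$. If $j=M$, then $h>0$ because $M$ is even. Each case contradicts $|1+h|\le\frac35$.

Finally, $|f|\le3+e^{8t^3}$ on $|u|\le2t$, so Jensen's formula gives the count of zeros.

*Part (iv).* Let $m=\lceil2j/3\rceil$. There are at most $Cm^3$ zeros in $|u|\le m+2$. So we can choose $r_j\in[m,m+\frac18]$, depending only on $m$, at distance more than $m^{-4}$ from the modulus of every zero. The circle $|u|=r_j$ misses all the discs.

Suppose that $|f(u_0)|<m^{-4}$ at a point of this circle. Solve $u'(\tau)=-f(u_0)/f'(u(\tau))$ with $u(0)=u_0$. Along the solution, $f(u(\tau))=(1-\tau)f(u_0)$. By (15), the solution exists on $[0,1]$ and has speed less than $m^{-4}$. Then $u(1)$ is a zero within $m^{-4}$ of $u_0$, a contradiction. As $m\le j$, part (iv) follows. ∎

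## Appendix B: Proof of Lemma 1

(i) Put $\epsilon_l=\kappa_l/(s+\kappa_l)$. Conditioning on the path writes $V_j$ as a convex combination of products $\prod_{l\in E}\epsilon_l$ over nonempty sets $E\subseteq\{M,\dots,j\}$. The full set has weight at least $1-\sum_{l\ge M}l^{-2}\ge\frac34$.

For $l<l'$, Cumani's identity [4], which can be checked directly, is
$$\epsilon_{l'}=\frac{\kappa_{l'}}{\kappa_l}\,\epsilon_l+\Big(1-\frac{\kappa_{l'}}{\kappa_l}\Big)\epsilon_l\epsilon_{l'} .$$
Apply it with $l'=\max E$ and $l\notin E$. Both resulting sets omit fewer indices below their maximum. Repeating this gives $V_j=\sum_{l\le j}Q_{jl}/W_l$, where $Q$ is lower triangular and stochastic, with $Q_{jj}\ge\frac34$. Thus $\|I-Q\|_\infty\le\frac12$ and $\|Q^{-1}\|_\infty\le2$. Take $x^{(j)}$ to be row $j$ of $Q^{-1}$.

(ii) Let $\pi$ be the left eigenvector of $B$ for $-\kappa_l$. It vanishes above $l$ and satisfies
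$$(\kappa_j-\kappa_l)\pi_j=\sum_{i>j}\pi_iB_{ij}\qquad(j<l).$$
So it can be taken positive on $\{M,\dots,l\}$, with $\pi_M\kappa_M=1$. Then $\pi V=1/(s+\kappa_l)$. Setting $s=0$ shows that $\pi$ has sum $v_l$.

Let $\tau_M=1$, and let $\tau_j=\sum_{i\ge j>i'}\pi_iB_{ii'}$ for $j>M$. Summing the eigenvector equation over the columns below $j$ gives
$$\pi_j\kappa_j\le\tau_j=1-\kappa_l\sum_{i<j}\pi_i\le1 .$$
In particular, $\pi_i\le v_i\le i+1$ for all $i$. If $l\ge2j^2$, it follows that $\tau_j\ge1-j^2/l\ge\frac12$. Only shortcuts contribute to $\tau_j-\pi_j\kappa_j$, so this difference is at most $\sum_{i>j}i^{-2}\le\frac14$. Hence $\pi_j\ge v_j/4\ge1$. ∎

## Appendix C: Proof of Lemma 2

If $q=1$, then $T=0$ and no states are needed. Otherwise put $\theta=4/\Lambda$. Write $q$, up to a constant, as a product $q_1\cdots q_m$ of real factors of the forms $(s-a)/\theta$ and $((s-a)^2+b^2)/\theta^2$. Each factor has modulus at most $1$ on the circle $|s|=2/\Lambda$.

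Successive division gives
$$T=\sum_{t=1}^m\frac{\delta_t+\delta_t'(s-a)/\theta}{q_1\cdots q_t},$$
where $a$ is the parameter of $q_t$, the coefficients are real, and $\delta_t'=0$ if $q_t$ is linear.

The function $Tq_1\cdots q_{t-1}$ has modulus at most $e^{-c\Lambda}$ on the circle and has no finite poles outside it. If $q_t$ is linear, its integral over the circle is $2\pi\imath\,\theta\delta_t$. If $q_t$ is quadratic, its integrals against $1$ and $(s-a)/\theta$ are $2\pi\imath\,\theta\delta_t'$ and $2\pi\imath\,\theta\delta_t$. Hence $|\delta_t|,|\delta_t'|\le e^{-c\Lambda}$.

Let $Y_0$ have diagonal blocks
$$[a]\qquad\text{or}\qquad\begin{bmatrix}a&\theta\\-b^2/\theta&a\end{bmatrix},$$
one for each $q_t$. Put an entry $\theta$ in the last row of block $t$ and the first column of block $t-1$, and zeros elsewhere. Let $\gamma_0$ have the single nonzero entry $\theta$, at the last position of block $1$.

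On block $t$, the column $(sI-Y_0)^{-1}\gamma_0^\top$ has first entry $1/(q_1\cdots q_t)$. Its second entry, if there is one, is $(s-a)/(\theta q_1\cdots q_t)$. Thus $T=\beta_0(sI-Y_0)^{-1}\gamma_0^\top$, where $\beta_0$ lists the coefficients $\delta_t,\delta_t'$. Multiply $\beta_0$ by $e^{c\Lambda/2}$ and divide $\gamma_0$ by the same number, so that both are exponentially small.

Finally, split $Y_0=Y_0^+-Y_0^-$ entrywise into positive and negative parts, and use the standard doubling
$$Y=\begin{bmatrix}Y_0^+&Y_0^-\\Y_0^-&Y_0^+\end{bmatrix},\qquad\beta=(\beta_0,\mathbf 0),\qquad\gamma=(\gamma_0,-\gamma_0).$$
These realize $T$, and the row sums of $Y$ are at most $C/\Lambda$. The matrix $Y$ is similar to $\operatorname{diag}(Y_0,\,Y_0^++Y_0^-)$. The first summand has characteristic polynomial $q$. The second is block triangular with nonnegative diagonal blocks of order at most two, so its eigenvalues are real. ∎
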